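# Vulnerability From Variance: The Exact Power of First-Order Attacks on Trained Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A white-box attacker can adapt to the random part of a trained network, and can do so over many steps. We determine how much such an attacker gains. We consider any Lipschitz network, of any depth and width and with arbitrary trained weights, whose first layer retains an independent Gaussian component. Gradient training leaves such a component on the directions that the data do not span. In input dimension $d$, we prove that every attack making $o(d)$ forward and backward queries to this layer is matched, to any fixed relative accuracy, by an attack making a constant number of queries. This holds for every perturbation set and every Lipschitz loss. For Euclidean perturbations we compute the common value as a stochastic control problem. It follows that a constant number of queries makes one network nearly as bad as the worst of $e^{d/2}$ reseeded copies, and the constant $1/2$ is sharp. These results count queries and not running time. For wide networks the value is an explicit functional of the variance, and a simple gradient attack attains it.

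## 1 Introduction

Deep neural networks can be fooled by small perturbations of their inputs [1]. Goodfellow *et al.* [2] found such perturbations with one gradient step. Madry *et al.* [3] used many steps and proposed projected gradient descent (PGD) as a universal first-order adversary. Robustness is now routinely measured against attacks of this kind, so it matters what the whole class can achieve.

Aboutalebi *et al.* [4] asked whether the vulnerability comes from bias or from variance. They decomposed the perturbed loss, derived the one-step BV attack, and suggested that attacks acting only on the variance could be harmful and hard to detect. Their derivation is a first-order expansion, and its perturbation is fixed before the model is drawn. Yu *et al.* [5] measured bias and variance under adversarial training, and Nakkiran [6] constructed examples that do not transfer between models.

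Gradient steps provably fool networks with random weights [7–10]. Melamed *et al.* [11] attacked trained two-layer networks through the weights that training leaves untouched, and a recent preprint [12] allows arbitrary layers above a linear first layer. These works show that particular attacks succeed. They do not identify the best attack.

Exact algorithmic thresholds are known for special random objectives. For spin glasses, the incremental algorithms of Subag [13] and El Alaoui *et al.* [14] reach a value that Huang and Sellke [15] proved optimal among Lipschitz algorithms, a class that covers boundedly many gradient steps. For objectives $\sum_i h((Gv)_i)$ with a Gaussian matrix $G$, Montanari and Zhou [16] described by stochastic control the value of a class of message passing algorithms. They also report independent work of Huang, Sellke and Sun on hardness for Lipschitz algorithms. General first-order methods have been characterized for estimation with boundedly many iterations [17], and adaptive queries have been reduced to block Krylov methods in rotation-invariant problems [18]. None of these results covers an arbitrary trained network.

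Our contributions are as follows.

- We prove that attacks saturate: $o(d)$ adaptive queries are no stronger than a constant number. The objective need not be Gaussian or separable, and the attack need not be stable (Theorem 1).
- We give the exact value for Euclidean perturbations (Theorem 2). This ties vulnerability to the tail of the variation between seeds. It also solves the scalar problem of [16] for all algorithms with $o(d)$ queries.
- For wide networks, with no assumption of random upper layers or lazy training, we obtain a closed formula and an optimal variance-only attack (Theorem 3).

The proofs use Gaussian conditioning [19], Talagrand's transport inequality [20] and an observation of Schechtman [21]. Sequential tilting was used algorithmically by Etesami *et al.* [22], and the use of orthogonal increments comes from [13, 14]. The main new step is a simulation in which a short attack runs a long one on an imaginary matrix and transfers the outcome to the real matrix.

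## 2 Methodology

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $C$ for universal constants. Fix a test example $(x,y)$. The network is $z\mapsto F(Wz)$, where $F$ contains everything above the first linear map. We assume

$$W=\bar W+\sigma GP .$$

Here $P$ is an orthogonal projection with $Px=0$, and $G\in\mathbb R^{m\times d}$ is a standard Gaussian matrix independent of $(F,\bar W,P)$. We condition on $(F,\bar W,P)$ throughout. The assumption holds in two standard situations.

**(a)** The first layer has Gaussian initialization and is trained by SGD, possibly with momentum and weight decay, for any loss and any length of time. Let $V$ be the span of $x$ and the training inputs, and let $P$ project onto $V^\perp$. The gradients never depend on $WP$, and their rows lie in $V$. So training at most rescales $WP$, and $\bar WP=0$.

**(b)** The data are arbitrary and the last update adds isotropic Gaussian noise to $W$, as in Langevin training. Then $P$ projects onto $x^\perp$.

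The attacker submits $x+r\beta$, where $\beta$ lies in a compact subset $T$ of the unit ball, such as a rescaled $\ell_\infty$ ball. Up to a normalizing factor $\Lambda$, the loss is $\Phi(\beta,GP\beta)$, where

$$\Phi(\beta,X)=\Lambda^{-1}\ell\big(F(\bar W(x+r\beta)+\sigma rX),y\big).$$

We choose $\Lambda$ so that

$$|\Phi(\beta,X)-\Phi(\beta',X')|\le\sqrt d\,|\beta-\beta'|+|X-X'|. \tag{1}$$

This is possible for Lipschitz $F$ with the cross-entropy loss, the root of the squared error, or a margin. The natural scale of an attack is then $\sqrt d$, the asymptotic gain for $\Phi=X_1$ when $P=I$ and $T$ is the ball.

An **$N$-query attack** is a measurable randomized procedure that knows $\Phi$, $P$ and $T$, adaptively requests at most $N$ products $Ge$ or $G^\top u$, and outputs $\beta\in T$. Its computation is unrestricted. A forward or backward pass costs one query, so the definition includes BV, PGD with restarts, surrogate gradients and attacks on hidden features. The attack's **value** is $\Phi(\beta,GP\beta)$, and

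$$Q_N=\sup_{N\text{-query attacks}}\mathbb E\,\Phi(\beta,GP\beta).$$

Thus $Q_0$ corresponds to perturbations fixed in advance, as in [4], and $Q_d$ is the expected worst case.

### 2.2 Case I: Arbitrary perturbation sets

**Theorem 1.** *Let $4\le K\le N<d$ and*

$$\varepsilon=\sqrt{(d/K+N)\log K+\log m}.$$

*For every $P$, every $T$ and every $\Phi$ satisfying (1),*

$$Q_K\le Q_N\le Q_K+C\varepsilon .$$

*Moreover, every $N$-query attack satisfies*

$$\Pr(\text{value}\ge Q_N+s)\le e^{-s^2/2}\qquad(s\ge0). \tag{2}$$

All proofs are in Section 6.

For accuracy $O(\eta\sqrt d)$, an attack with $O(\eta^{-2}\log(1/\eta))$ queries therefore matches all attacks with up to $\eta^2d/\log(1/\eta)$ queries, provided $\log m\le\eta^2d$.

### 2.3 Case II: Euclidean perturbations

Consider situation (a) and perturbations $rv$, with $v$ a unit vector in $V^\perp$. From now on $d=\dim V^\perp$. The loss is $\Phi(Gv)$ for a 1-Lipschitz function $\Phi:\mathbb R^m\to\mathbb R$.

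The mean predictor over $G$ is the same at every $v$, so the choice of direction cannot affect the bias. The whole gain $Q_N-Q_0$ comes from the deviation of the realized model from its mean.

Let $B$ be standard Brownian motion in $\mathbb R^m$, with filtration $(\mathcal F_t)$. Call an $\mathcal F_1$-measurable vector $D$ **admissible** if $|D|\le1$ and, for each $t\in[0,1]$, some $\mathcal F_t$-measurable $Y_t$ satisfies

$$|D-Y_t|^2\le1-t\quad\text{almost surely.}$$

Define

$$\mathcal V(\Phi)=\sup_{D\text{ admissible}}\mathbb E\,\Phi\big(B_1+\sqrt d\,D\big).$$

**Theorem 2.** *For every $m$, every 1-Lipschitz $\Phi$ and $4\le K\le N<d$,*

$$|Q_N-\mathcal V(\Phi)|\le C\sqrt{(d/K+N)\log K}.$$

*In particular, $Q_N=\mathcal V(\Phi)+o(\sqrt d)$ uniformly in $\Phi$ whenever $N\to\infty$ and $N=o(d)$.*

A fixed perturbation adds Gaussian noise $B_1$ to the pre-activations, and an attack adds a displacement of length at most $\sqrt d$. The theorem identifies the only further restriction. Once a fraction $t$ of the noise is known, at most a fraction $1-t$ of the squared displacement budget may remain undecided.

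The theorem also covers the full Euclidean ball. Let $\Phi_\rho(X)$ be the largest loss over perturbations in $V$ of norm at most $r\sqrt{1-\rho^2}$ when $GP\beta=\rho X$. This function is 1-Lipschitz, and the value on the ball is $\sup_\rho\mathcal V(\Phi_\rho)+O(\varepsilon)$. For the upper bound, round $|P\beta|$ down on a grid of mesh $(m+d)^{-1/2}$ and take a union bound in (2). For the lower bound, spend one query on $Gv$ before choosing the component in $V$.

Let $Z\sim\mathcal N(0,I_m)$. Then $\Phi(Z)$ is distributed as the loss at a fixed perturbed input when training is repeated with a new seed for $G$. Its upper quantiles are

$$S(\lambda)=\sup\{a:\Pr(\Phi(Z)\ge a)\ge e^{-\lambda}\}.$$

**Corollary I.** *For every 1-Lipschitz $\Phi$ and $4\le K<d$,*

$$Q_K\ge S(d/2)-C\sqrt{d/K+K\log K},$$

*and $1/2$ cannot be replaced by a larger constant. Conversely, for $0<\delta\le1/2$, with probability at least $1-Ce^{-d}$,*

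$$\max_{|v|=1}\Phi(Gv)\le S\big(d\log(9/\delta)\big)+C\delta\sqrt{d\log(1/\delta)}.$$

The next corollary applies to trained two-layer networks whose width is proportional to the dimension.

**Corollary II.** *Let $\Phi(X)=m^{-1/2}\sum_ih_i(X_i)$, where each $h_i$ is 1-Lipschitz and $m=\Theta(d)$. If $N\to\infty$ and $N=o(d)$, then*

$$Q_N=\sup_{\xi}\ m^{-1/2}\sum_i\mathbb E\,h_i(B^i_1+\xi_i)+o(\sqrt d).$$

*Here $\mathcal F^i_t$ is generated by a scalar Brownian motion $B^i$ up to time $t$ and an independent seed. The supremum is over $\mathcal F^i_1$-measurable $\xi_i$ with*

$$\sum_i\mathbb E\,\xi_i^2\le d,\qquad\sum_i\mathbb E\operatorname{Var}(\xi_i\mid\mathcal F^i_t)\le d(1-t)\quad\text{for all }t.$$

### 2.4 An optimal variance-only attack

We remain in Case II and let $d\to\infty$. Fix a version of $\nabla\Phi$ bounded by 1. Call the sequence of networks **flat** if

$$\sup_{|\Delta|\le2\sqrt d}|\nabla\Phi(Z+\Delta)-\nabla\Phi(Z)|\to0\quad\text{in probability.}$$

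Flatness comes from width. Consider the output of a ReLU network of fixed depth whose upper weight matrices have bounded norm. The shift $\Delta$ flips only $O(d/s^2)$ neurons with pre-activation outside $[-s,s]$. By telescoping over layers, the gradient changes by at most a constant times the norms of the back-propagated vectors on the flipped neurons. So flatness holds if these vectors have vanishing mass on any $O(d)$ neurons, and on the neurons with pre-activation in $[-s,s]$ as $s\to0$. For example, $\sum_ia_i(b_i+X_i)_+$ is flat for arbitrary trained $a,b$ with $|a|\le1$ and $d\max_ia_i^2\to0$.

The **variance profile** is $\operatorname{Cov}(\Phi(Gv),\Phi(Gv'))$ as a function of $t=\langle v,v'\rangle$. By the Hermite expansion, its derivative on $[0,1)$ is

$$g_d(t)=\mathbb E\langle\nabla\Phi(Gv),\nabla\Phi(Gv')\rangle=\mathbb E\big|\mathbb E[\nabla\Phi(B_1)\mid\mathcal F_t]\big|^2.$$

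This is a power series with nonnegative coefficients, bounded by 1. It therefore converges along subsequences to a series $g$ of the same kind. Put $g(1)=g(1-)$.

> **Algorithm 1: Variance attack**
>
> **Input:** a schedule $0=q_0<\dots<q_J=1$ and a number of probes $M$. Set $v_0=0$.
>
> **For** $j=1,\dots,J$:
> 1. Draw orthonormal directions $e_{j,1},\dots,e_{j,M}$ uniformly, orthogonal to all directions used so far.
> 2. Average the gradient of $v\mapsto\Phi(Gv)$ over the probes $v_{j-1}+\sqrt{1-q_{j-1}}\,e_{j,i}$.
> 3. Let $e_j$ be the normalized component of this average orthogonal to all directions used so far.
> 4. Set $v_j=v_{j-1}+\sqrt{q_j-q_{j-1}}\,e_j$.
>
> **Return** $v_J$.

If the component in step 3 vanishes, choose $e_j$ uniformly among the remaining directions.

**Theorem 3.** *Suppose the networks are flat and $g_d\to g$ on $[0,1)$, where $g(0)>0$ and $g$ is not constant. Let $q_*$ minimize $g(q)/q$ on $(0,1]$. If $N\to\infty$ and $N=o(d)$, then*

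$$\frac{Q_N-Q_0}{\sqrt d}\to A(g):=\sqrt{q_*g(q_*)}+\int_{q_*}^1\sqrt{g'(t)}\,dt .$$

*For each $\delta>0$ there are a schedule and a number of probes, both independent of $d$, for which Algorithm 1 has value at least $Q_0+(A(g)-\delta)\sqrt d$ with probability tending to one.*

The functional $A$ is known from spherical spin glasses [13, 15, 23]. Here it applies without assuming that the network is a Gaussian process.

## 3 Discussion

**Variance is amplified by at least a factor of $d$.** In Theorem 3, let $\lambda(t)=\sqrt{g(q_*)/q_*}$ for $t\le q_*$ and $\lambda(t)=\sqrt{g'(t)}$ afterwards. This function is nondecreasing, so

$$A(g)^2=\Big(\int_0^1\lambda\Big)^2\ge2\int_0^1\lambda(t)^2(1-t)\,dt\ge\int_0^1g=\lim\operatorname{Var}\Phi(Z).$$

The optimal attack thus moves the output by at least $(1-o(1))\sqrt d$ standard deviations.

**The attack looks like noise.** Algorithm 1 is rotation equivariant. Its output is therefore uniform on the sphere of $V^\perp$, given all weights other than $G$. A detector with no information about $G$ cannot distinguish one such perturbation from random noise of the same length in $V^\perp$. An independently reseeded model responds to it as it would to that noise. This realizes the variance-only attack proposed in [4].

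**A consistency check.** Take $h_i(t)=\min(t-\kappa,0)$ in Corollary II, with $\kappa\ge0$. The smallest displacement giving value zero is $\xi=(\kappa-B_1)_+$. The Gaussian Poincaré inequality gives

$$\mathbb E\operatorname{Var}(\xi\mid\mathcal F_t)\le(1-t)\Pr(B_1<\kappa)\le(1-t)\mathbb E\xi^2.$$

Only the constraint $m\,\mathbb E\xi^2\le d$ remains, and this is Gardner's capacity of the spherical perceptron [24].

**Limitations.** The results require the Gaussian component of Section 2.1, and situation (a) does not cover coordinatewise optimizers such as Adam. Errors are measured in units of the global Lipschitz constant. The attacks in Theorems 1 and 2 may be expensive to compute. We do not claim that PGD attains $Q_N$, and Corollary I only brackets the true worst case.

## 4 Conclusion

For trained networks with a Gaussian component in the first layer, first-order attacks have a well-defined strength. It is reached with a constant number of queries and does not grow until the number of queries is proportional to the dimension. For Euclidean perturbations, Theorem 2 gives this strength. In directions orthogonal to the data, the advantage over random noise is entirely due to variance.

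## 5 Broader Impact

The upper bounds limit a whole class of attacks, including ones not yet designed. Algorithm 1 could be misused, although it needs the same access as PGD. Its analysis shows that evaluations based only on transferred perturbations can miss a large part of a model's vulnerability.

## 6 Theorems and Derivations

We may assume $m\ge d$ by appending rows that $\Phi$ ignores and the attacker simulates. This changes $\varepsilon$ by at most a constant factor. We use the Gaussian concentration inequality, the bound $\mathbb E\|H\|\le\sqrt a+\sqrt b$ for a standard Gaussian $a\times b$ matrix, and Dudley's inequality with its tail bound [25].

We also use the following form of Talagrand's inequality [20, 26].

**Transport inequality.** Let $z$ be a standard Gaussian vector and $\mathcal E$ a set of Gaussian measure $p>0$. There is a measurable map $\tau$, whose $i$th coordinate depends only on $z_1,\dots,z_i$, such that $\tau(z)\in\mathcal E$ almost surely and

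$$\mathbb E|\tau(z)-z|^2\le2\log(1/p).$$

### 6.1 Four lemmas

**Lemma 1 (rare success suffices).** *If an $N$-query attack has value at least $a$ with probability $p>0$, then $Q_N\ge a-\sqrt{2\log(1/p)}$.*

**Proof.** Fix a seed for which the success probability is at least $p$. After orthogonalization, the attack reads coordinates $z_i=\langle G,E_i\rangle$, where the matrices $E_i=E_i(z_{<i})$ are orthonormal. The matrices belonging to one query are determined before that query is answered. Complete them to a basis after the attack stops. Then $z$ is standard Gaussian, and success is an event $\{z\in\mathcal E\}$.

A new attack reads $z_i=\langle G,E_i\rangle$ with $E_i=E_i(\tau(z)_{<i})$, and passes $\tau(z)_i$ to the old attack. It makes at most $N$ queries, and its coordinates $z$ are again standard Gaussian. Its output is the old attack's output on $G'=\sum_i\tau(z)_iE_i$, where the old attack succeeds. Finally,

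$$|(G-G')P\beta|\le|\tau(z)-z|.$$

Apply (1) and take expectations. ∎

Lemma 1 implies (2). By (2), an attack with expected value at least $Q_N-1$ satisfies $\mathbb E(Q_N-\text{value})_+\le1+\sqrt{\pi/2}$. Hence

$$\Pr(\text{value}\ge Q_N-5)\ge1/2. \tag{3}$$

**Lemma 2 (continuity independent of width).** *Let $\tilde G$ be a standard Gaussian $m\times(d+1)$ matrix. Fix $\rho\in[0,1]$, $0<\delta\le1/2$ and $s\ge0$. With probability at least $1-Ce^{-s^2}$,*

$$|\Phi(\beta,\tilde Gv)-\Phi(\beta,\tilde Gv')|\le C\delta\big(\sqrt{d\log(1/\delta)}+s\big)$$

*for all $|\beta|\le1$ and all $v,v'$ with $|v|=|v'|=\rho$ and $|v-v'|\le4\delta$.*

**Proof.** Fix $\beta$. As in [21], when $|v|=|v'|$ the vectors $Y=\tilde G(v+v')/2$ and $Y'=\tilde G(v-v')/2$ are independent. Given $Y$, the difference $\Phi(\beta,Y+Y')-\Phi(\beta,Y-Y')$ is odd and 2-Lipschitz in $Y'$. It is therefore centered and subgaussian at scale $|v-v'|$.

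Index these differences by pairs with $|v-v'|\le4\delta$. In its subgaussian metric, this process has diameter $O(\delta)$ and covering numbers at most $(C/t)^{2d+2}$ at scale $t$. Dudley's inequality gives the claim for fixed $\beta$. Take a union bound over a $\delta$-net of the $\beta$'s, of size at most $(3/\delta)^d$. By (1), passing to this net costs $2\delta\sqrt d$. ∎

Now consider an attack that makes, in a fixed order, forward queries on orthonormal vectors $e_t$ and backward queries on orthonormal vectors $u_i$, at most $n$ of each. Define its **innovations** as follows.

- $\gamma_t$ is $Ge_t$, with its component in the span of the earlier $u$'s replaced by fresh standard Gaussian noise on that span.
- $\eta_i$ is $G^\top u_i$, with its component in the span of the earlier $e$'s replaced in the same way.

Let $\tilde\eta_i$ be the component of $\eta_i$ orthogonal to the earlier $e$'s.

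**Lemma 3 (innovations).** *Each innovation is standard Gaussian and independent of the past. The seed and the innovations determine the run. There are matrices $R,R'$ such that, for all $w$ and $v=\sum_tw_te_t$,*

$$Gv=\sum_tw_t\gamma_t+\sum_i\big(\langle\tilde\eta_i,v\rangle-(Rw)_i\big)u_i,\qquad\langle\eta_i-\tilde\eta_i,v\rangle=(R'w)_i. \tag{4}$$

*With probability at least $1-Ce^{-s^2}$, both $\|R\|$ and $\|R'\|$ are at most $C(\sqrt n+s)$.*

**Proof.** By induction, given the past, $G$ is standard Gaussian on the product of the orthogonal complements of the earlier queries. This proves the first claim. The replaced components are determined by earlier answers, which proves the second.

Put $R_{it}=\langle u_i,\gamma_t\rangle$ if $u_i$ precedes $e_t$, and $R'_{it}=\langle\eta_i,e_t\rangle$ otherwise. All other entries are zero. In the first case $\langle u_i,Ge_t\rangle=\langle\tilde\eta_i,e_t\rangle$, and in the second $\langle\tilde\eta_i,e_t\rangle=0$. This gives (4).

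The entries of $R+R'$ are independent standard Gaussians. By Jensen's inequality, $\mathbb E\|R\|$ and $\mathbb E\|R'\|$ are at most $2\sqrt n$. Concentration completes the proof. ∎

**Lemma 4 (deterministic coefficients).** *Let $n=N+1$ and $\delta=K^{-1/2}$. There are deterministic $w,c\in\mathbb R^n$ with $|w|\le1$ and*

$$\sum_{i\ge t}c_i^2\le\sum_{i\ge t}w_i^2\quad\text{for all }t, \tag{5}$$

*and an attack with queries $u_1,e_1,\dots,u_n,e_n$ and output $\beta$, such that the following holds with probability at least $e^{-C\varepsilon^2}$. With $v=\sum_t w_te_t$ and $D=\sum_t c_tu_t$:*

1. *$\Phi\big(\beta,\sum_tw_t\gamma_t+\sqrt dD\big)\ge Q_N-C\varepsilon$;*
2. *$\sum_t(\langle\eta_t,v\rangle-\sqrt d\,c_t)^2\le C\varepsilon^2$;*
3. *some $v'$ satisfies $|v'|=|w|$, $|v'-v|\le\delta$ and $|v'-P\beta|\le m^{-1/2}$.*

*In Case II one can take $|w|=1$ and omit $\log m$ from $\varepsilon$.*

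**Proof.** Take an attack satisfying (3). Orthogonalize its queries and insert unused ones to obtain the stated order. Use the last round to put $P\beta$ in the span of the $e_t$.

Shrink $P\beta$ to a vector $v'$ whose norm $\rho$ is the nearest smaller or equal multiple of $1/\lceil\sqrt m\rceil$. In Case II, $\rho=1$. Round the coordinates of $v'$ in the basis $(e_t)$ to a point $w$ of a fixed $\delta$-net of the sphere of radius $\rho$ in $\mathbb R^n$. Apply Lemma 2 to each possible $\rho$ with $s=C\varepsilon$, and use the norm bound for $G$. Outside an event of probability $1/8$,

$$|\Phi(\beta,Gv)-\Phi(\beta,GP\beta)|\le C\varepsilon.$$

Outside another event of probability $1/8$, we have $\|R\|,\|R'\|\le C\varepsilon$, and the matrix with rows $\tilde\eta_i$ has norm at most $L=\sqrt d+C\varepsilon$. Indeed, it differs from the Gaussian matrix with rows $\eta_i$ by a matrix of norm $\|R'\|$.

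Since $\tilde\eta_i$ is orthogonal to $e_1,\dots,e_{i-1}$, the numbers $\langle\tilde\eta_i,v\rangle/L$ satisfy (5). Round them toward zero to multiples of $\delta/\sqrt n$, and call the result $c$. Then (5) still holds, and (4) gives properties 1 and 2.

All three properties now hold with probability at least $1/4$ for a random pair $(w,c)$. This pair takes at most $(\sqrt m+2)(C/\delta)^{2n}\le e^{C\varepsilon^2}$ values, and the first factor is absent in Case II. Fix the value most likely to occur together with success. ∎

### 6.2 Proof of Theorem 1

We construct a $K$-query attack that simulates the attack of Lemma 4. Put

$$h=2/K,\qquad q_t=\sum_{i\le t}w_i^2,\qquad\alpha_t=\sum_{i\le t}c_i^2.$$

The simulated innovations will be read from Brownian motions $B$ in $\mathbb R^m$ and $B'$ in $\mathbb R^d$:

$$w_t\gamma_t=B_{q_t}-B_{q_{t-1}},\qquad c_t\eta_t=B'_{\alpha_t}-B'_{\alpha_{t-1}}.$$

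When a coefficient is zero, the corresponding innovation is drawn privately.

**Blocks.** Scan $t=1,\dots,n$ and close a block as soon as its sum of $w_t^2$ reaches $h$. The remainder has weight less than $h$. Let $a_j$ be the sum of $w_te_t$ over block $j$, and put $h_0=\min(h,q_n)$. Shrink the last $a_j$, if there is one, so that

$$h_0+\sum_j|a_j|^2=q_n .$$

This is possible because the excess is at most $h$. The $a_j$ are orthogonal and have deterministic lengths. Their sum $\hat v$ satisfies $|\hat v-v|^2\le2h$.

Apply the same construction to the vectors $c_tu_t$. It gives orthogonal vectors $b_k$ with $|\sum_k b_k-D|^2\le2h$. Discard blocks of length zero. There are at most $2/h=K$ blocks in total.

**The short attack.** Draw $B$ on $[0,h_0]$ privately. Whenever the simulated attack announces the last vector of a block $j$, query the real matrix on $a_j/|a_j|$. Use $|a_j|$ times the real innovation as the increment of $B$ over the next $|a_j|^2$ units of time. Fill in the path with a private Brownian bridge.

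Generate $B'$ in the same way from real backward queries on $\hat u_k=b_k/|b_k|$. If $I_k$ is the corresponding time interval and $B'(I_k)$ is the increment over it, the real innovation is $\hat\eta_k=B'(I_k)/|b_k|$.

When the simulation needs $\gamma_t$, either all blocks have been submitted or the weight not yet submitted is less than $h$. In both cases $B$ is already known up to time $q_t$. The same holds for $B'$, so the procedure is well defined.

The real queries have a fixed order. By Lemma 3, $B$ and $B'$ are independent Brownian motions, independent of the simulation's seed and its privately drawn innovations. The simulated run therefore has exactly the law in Lemma 4. The short attack outputs its $\beta$.

Properties 1–3 hold with probability at least $e^{-C\varepsilon^2}$. Below we use a bounded number of estimates that each fail with probability at most $Ce^{-s^2}$. We take $s$ to be a large enough multiple of $\varepsilon$ that together they remove at most half of this probability.

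**The real pre-activations.** Lemma 3, applied to the real queries, gives

$$B_{h_0}+G\hat v=B_{q_n}+\sum_k\langle\hat\eta_k,\hat v\rangle\hat u_k+O(\varepsilon). \tag{6}$$

We claim that

$$\sum_k\big(\langle\hat\eta_k,\hat v\rangle-\sqrt d\,|b_k|\big)^2\le C\varepsilon^2. \tag{7}$$

The matrix with rows $\hat\eta_k$ has norm $O(\sqrt d+\varepsilon)$, and $|\hat v-v|\le2\delta$. So we may replace $\hat v$ by $v$ in (7).

Write $B'$ as its piecewise linear interpolation $\bar B'$ at the times $\alpha_t$, plus bridges. Let $f(\alpha)=\langle\bar B'_\alpha,v\rangle-\sqrt d\,\alpha$. Since $|I_k|=|b_k|^2$, Cauchy–Schwarz and property 2 give

$$\sum_k\frac{f(I_k)^2}{|I_k|}\le\int_0^{\alpha_n}f'(\alpha)^2\,d\alpha\le\sum_t\big(\langle\eta_t,v\rangle-\sqrt d\,c_t\big)^2\le C\varepsilon^2 .$$

The bridges between the times $\alpha_t$ are independent of the simulated run. Given that run, their contribution to $(\langle\hat\eta_k,v\rangle)_k$ is a centered Gaussian vector of dimension at most $K$. Its covariance is at most the identity, because for fixed $v$ it is an independent summand of a vector with covariance $|v|^2I$. Its norm is thus $O(\sqrt K+s)=O(\varepsilon)$. This proves (7).

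By (6), (7) and $\sqrt{dh}=O(\varepsilon)$,

$$B_{h_0}+G\hat v=\sum_tw_t\gamma_t+\sqrt dD+O(\varepsilon). \tag{8}$$

**Returning to the output.** Append the independent Gaussian column $B_{h_0}/\sqrt{h_0}$ to $G$, and call the result $\tilde G$. If $h_0=0$, use any independent Gaussian column. The left side of (8) is $\tilde G\tilde v$, where $\tilde v=(\hat v,\sqrt{h_0})$.

We have $|\tilde v|=|w|=|v'|$ and $|\tilde v-(v',0)|\le\sqrt{3h}+\delta\le4\delta$. Property 3, Lemma 2, (8) and property 1 now give

$$\Phi(\beta,GP\beta)\ge\Phi(\beta,Gv')-C\varepsilon\ge\Phi(\beta,\tilde G\tilde v)-C\varepsilon\ge Q_N-C\varepsilon .$$

This holds with probability at least $e^{-C\varepsilon^2}$. Lemma 1 yields $Q_K\ge Q_N-C\varepsilon$. ∎

### 6.3 Proof of Theorem 2

Here $\varepsilon=\sqrt{(d/K+N)\log K}$.

**Upper bound.** Apply Lemma 4 with $|w|=1$, and write $w_t\gamma_t=B_{q_t}-B_{q_{t-1}}$. Freeze the seed, the $\eta_t$, the $\gamma_t$ with $w_t=0$ and any appended coordinates. Choose their values so that property 1 keeps probability at least $e^{-C\varepsilon^2}$. Drop the appended coordinates of $D$.

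Apply the transport inequality to the remaining $\gamma_t$, in their natural order, and to the event in property 1. Call the image $\gamma'$. Let $D'$ be the vector $\sum_t c_tu_t$ computed from $\gamma'$.

At any time in $[q_{j-1},q_j)$, the first $j$ terms of $D'$ are known. By (5), the sum of the remaining terms has squared norm at most $1-q_j$, and $|D'|\le1$. So $D'$ is admissible, and

$$\mathcal V(\Phi)\ge Q_N-C\varepsilon-\mathbb E\Big|\sum_tw_t(\gamma_t-\gamma_t')\Big|\ge Q_N-C\varepsilon .$$

**Lower bound.** Let $k=\lfloor(K-1)/2\rfloor$ and $t_j=j/k$.

**Lemma 5.** *Let $Y_j$ be $\mathcal F_{t_j}$-measurable for $0\le j<k$, and let $D$ be $\mathcal F_1$-measurable. Suppose that, with probability at least $p$,*

$$|D|\le1,\qquad|D-Y_j|^2\le1-t_j\ \text{ for all }j<k,\qquad\Phi(B_1+\sqrt dD)\ge a.$$

*Then $Q_K\ge a-C\sqrt{d/K+K\log K+\log(1/p)}$.*

**Proof.** Choose orthonormal $u_1,\dots,u_k$ such that $u_j$ is $\mathcal F_{t_{j-1}}$-measurable and $Y_{j-1}\in\operatorname{span}(u_1,\dots,u_j)$. Round each $\langle D,u_j\rangle$ toward zero to a multiple of $1/k$. Some deterministic outcome $c$ occurs together with the stated event with probability at least $p'=p(2k+1)^{-k}$. On this joint event,

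$$\Big|D-\sum_jc_ju_j\Big|^2\le\frac2k,\qquad\sum_{i\ge j}c_i^2\le1-t_{j-1}+\frac1k.$$

The first inequality uses $Y_{k-1}$. The second uses $Y_{j-2}$ for $j\ge2$, and $|D|\le1$ for $j=1$.

Define $w_1,\dots,w_k$, with the signs of the $c_j$, by

$$\sum_{i\ge j}w_i^2=\Big(\sum_{i\ge j}c_i^2-\frac1k\Big)_+\le1-t_{j-1}.$$

Then $|w_j|\le|c_j|$, so $\sum_j(w_j-c_j)^2\le\sum_j(c_j^2-w_j^2)\le1/k$. Put $w_0=(1-\sum_{j\ge1}w_j^2)^{1/2}$.

The attack first queries an arbitrary unit vector $e_0$. It uses $w_0\gamma_0$ and a bridge to generate $B$ on $[0,w_0^2]$. At step $j$, the path is known up to time $1-\sum_{i\ge j}w_i^2\ge t_{j-1}$, so $u_j$ is available. The attack queries $u_j$ backward and $e_j=\tilde\eta_j/|\tilde\eta_j|$ forward. It then extends $B$ with increment $w_j\gamma_j$ and a bridge. This takes $2k+1\le K$ queries.

For the unit vector $v=\sum_{j\ge0}w_je_j$, equation (4) gives

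$$\Big|Gv-B_1-\sum_{j\ge1}w_j|\tilde\eta_j|u_j\Big|\le\|R\|.$$

Each $|\tilde\eta_j|$ has the chi distribution with $d-j$ degrees of freedom. Outside probability $p'/2$, both $\|R\|$ and $\max_j\big||\tilde\eta_j|-\sqrt d\big|$ are at most $C\sqrt{k+\log(1/p')}$. So with probability at least $p'/2$ the value is at least

$$a-C\sqrt{d/k+k+\log(1/p')}.$$

Apply Lemma 1. ∎

For admissible $D$, the variable $\Phi(B_1+\sqrt dD)$ is within $\sqrt d$ of $\Phi(B_1)$, so its variance is at most $4d$. By Cantelli's inequality, it is at least its mean minus $\sqrt{d/K}$ with probability at least $1/(4K+1)$. Lemma 5 gives $Q_N\ge Q_K\ge\mathcal V(\Phi)-C\varepsilon$.

For the last statement of the theorem, let $d\to\infty$ and then $K\to\infty$. ∎

### 6.4 Proofs of the corollaries

**Corollary I.** Let $z_1,\dots,z_k$ be the normalized increments of $B$ on the grid $(t_j)$. Apply the transport inequality to the event $\{\Phi(B_1)\ge S(d/2)\}$. It gives $\mathbb E|\tau(z)-z|^2\le d$. By Markov's inequality, with probability at least $1/(K+1)$,

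$$|\tau(z)-z|^2\le d':=d(1+1/K).$$

Put $Y_j=(kd')^{-1/2}\sum_{i\le j}(\tau(z)_i-z_i)$ and $D=Y_k$. On the event above, Cauchy–Schwarz gives $|D-Y_j|^2\le1-t_j$, including $|D|\le1$. Also $\Phi(B_1+\sqrt{d'}D)\ge S(d/2)$. Lemma 5, with $a=S(d/2)-\sqrt d/K$, proves the first bound.

For $\Phi(X)=X_1$ we have $Q_d\le\sqrt d$ and $S(\lambda)\sim\sqrt{2\lambda}$, so the constant is sharp.

For the converse, take a union bound over a $\delta$-net of the sphere of size at most $(3/\delta)^d$. Then apply Lemma 2 with $s=\sqrt d$. ∎

**Corollary II.** Given an admissible $D$, take $\xi_i=\sqrt dD_i$, with the other Brownian coordinates as its seed. Then $\mathcal F_t\subseteq\mathcal F_t^i$, so the constraints hold. Theorem 2 gives the upper bound.

Conversely, clip feasible $\xi_i$ to $[-L,L]$ and multiply them by $1-\delta$. Clipping increases neither second moments nor conditional variances. The objective changes by $O((1/L+\delta)\sqrt d)$.

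Realize the coordinates independently, and put $D=\xi/\sqrt d$ and $(Y_j)_i=\mathbb E[D_i\mid\mathcal F^i_{t_j}]$. For fixed $K$, Chebyshev's inequality shows that the hypotheses of Lemma 5 hold with probability tending to one, with $a$ within $o(\sqrt d)$ of the modified objective. Freeze the seeds and apply that lemma. Then let $K,L\to\infty$ and $\delta\to0$. ∎

### 6.5 Proof of Theorem 3

The function $g$ is convex and strictly increasing. Put $\lambda^2=g(q_*)/q_*$. The function $g(q)-\lambda^2q$ is convex, nonnegative, analytic on $[0,1)$ and positive at zero. Hence $q_*$ is its only zero.

**Upper bound.** By flatness, uniformly over admissible $D$,

$$\mathbb E\,\Phi(B_1+\sqrt dD)=Q_0+\sqrt d\,\mathbb E\langle\nabla\Phi(B_1),D\rangle+o(\sqrt d).$$

Fix $0<\delta<1/2$ and a partition $\min(q_*,1-\delta)=t_0<\dots<t_J=1-\delta$. Let $\Delta t_j$ and $\Delta g_j$ be the increments, with $\Delta t_0=t_0$ and $\Delta g_0=g(t_0)$. The numbers $\lambda_j=\sqrt{\Delta g_j/\Delta t_j}$ are nondecreasing. Convexity and $g\le1$ give $\lambda_J\le\delta^{-1/2}$.

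Let $a_j$ be the second moment of the $j$th increment of $\mathbb E[D\mid\mathcal F_t]$, counting its value at $t_0$ as increment zero. Admissibility implies

$$\sum_{i\ge j}a_i\le\sum_{i\ge j}\Delta t_i+\delta .$$

Martingale increments are orthogonal, and the interval $[1-\delta,1]$ contributes at most $\sqrt\delta$. Cauchy–Schwarz and summation by parts give

$$\begin{aligned}\mathbb E\langle\nabla\Phi(B_1),D\rangle&\le\sum_j\lambda_j\sqrt{\Delta t_j\,a_j}+\sqrt\delta+o(1)\\&\le\tfrac12\sum_j\lambda_j(\Delta t_j+a_j)+\sqrt\delta+o(1)\\&\le\sum_j\lambda_j\Delta t_j+2\sqrt\delta+o(1).\end{aligned}$$

Refine the partition and let $\delta\to0$. The sum tends to $A(g)$, and Theorem 2 gives the upper bound.

**Value of Algorithm 1.** Let $b_j$ be the average of $\nabla\Phi(Gv)$ over the probes $v$ of step $j$, so that the averaged input gradient is $G^\top b_j$. Let $u_j$ be the Gram–Schmidt vectors of the $b_j$, completed arbitrarily in case of dependence.

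Consider the attack that queries the probe directions, then $u_j$, then $e_j=\tilde\eta_j/|\tilde\eta_j|$. For $i<j$, the vector $G^\top u_i$ lies in the span of the directions already used. So this attack coincides with Algorithm 1 whenever the $b_j$ are linearly independent.

Each probe, and the output, has a deterministic unit coefficient vector $w$ in the basis of directions. Write $\Gamma w$ for the corresponding combination of forward innovations, and $w_j$ for the coefficient of $e_j$. By (4),

$$Gv=\Gamma w+\sqrt d\sum_jw_ju_j+O_P(1). \tag{9}$$

Flatness gives $\nabla\Phi(Gv)=\nabla\Phi(\Gamma w)+o_P(1)$.

For two such vectors, $\psi(\Gamma)=\langle\nabla\Phi(\Gamma w),\nabla\Phi(\Gamma w')\rangle$ is bounded and has mean $g_d(\langle w,w'\rangle)$. Outside an event of vanishing probability, it changes by $o(1)$ when $\Gamma$ moves by at most $\sqrt d$ in Frobenius norm. Two sets whose Gaussian measures are bounded below are at bounded distance. Hence $\psi-\mathbb E\psi\to0$ in probability.

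A probe of step $j$ has inner product $q_{j-1}$ with the output and with every other probe of the same or a later step. With $b_*=\nabla\Phi(Gv_J)$, it follows that for $j\le j'$,

$$\langle b_j,b_{j'}\rangle=g(q_{j-1})+O(1/M)+o_P(1),\qquad\langle b_j,b_*\rangle=g(q_{j-1})+o_P(1).$$

Put $b_0=0$, $g(q_{-1})=0$ and $\Delta_j=g(q_{j-1})-g(q_{j-2})>0$. As $d\to\infty$ and then $M\to\infty$, the differences $b_j-b_{j-1}$ become orthogonal. Their squared norms, and their inner products with $b_*$, tend to $\Delta_j$. Thus the $b_j$ are linearly independent with probability tending to one, and $\langle u_j,b_*\rangle\to\sqrt{\Delta_j}$. Using (9), flatness and $\Phi(\Gamma w)=Q_0+O_P(1)$, we obtain

$$\frac{\Phi(Gv_J)-Q_0}{\sqrt d}\longrightarrow\sum_j\sqrt{(q_j-q_{j-1})\Delta_j}. \tag{10}$$

**The schedule.** Begin with $q_j=g(q_{j-1})/\lambda^2$. This sequence increases to $q_*$, and its $j$th term in (10) is $\lambda(q_j-q_{j-1})$. Sufficiently many such steps contribute arbitrarily close to $\lambda q_*=\sqrt{q_*g(q_*)}$.

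Continue to $1$ in equal steps. By Cauchy–Schwarz, each of these terms after the first is at least $\int_{q_{j-2}}^{q_{j-1}}\sqrt{g'}$. For a long enough first phase and small enough steps, (10) therefore exceeds $A(g)-\delta$. This proves the claim about Algorithm 1, and Lemma 1 gives the matching lower bound on $Q_N$. ∎
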